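# Limits of Local Motif Estimation for Streaming Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order network analysis often starts from the motif-weighted graph, in which each edge records how many copies of a small pattern contain it. For streaming networks, these counts must be estimated from a summary. We study how accurate any summary can be. We consider graphs with $N$ vertices and maximum degree at most $d$, and algorithms that keep $s$ bits per vertex between arrivals, with unrestricted computation. For $\log^2N\lesssim s\lesssim d$, we determine the worst-case normalized mean squared error, up to logarithmic factors, in the following cases. With one pass in arbitrary order, it is $1/s$ for every connected motif other than a star, and a uniform edge sample with joint shrinkage attains it. With one pass in random order and known stream length, it is $1/s$ for motifs of girth three and $1/s^2$ for girth four. For finite girth $g\ge5$, it is $1/s^{g-2}$ when $d=N$ and $s\le N^{1/(2g-4)}$. When $s\lesssim N/d$, however, it stays at $1/s^2$ for every cycle of length at least four. These random-order rates are optimal even among summaries computed offline.

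## 1 Introduction

Social, biological and technological networks are shaped by small recurring patterns, such as triangles, cliques and short cycles. A common way to expose this structure is to weight each edge by the number of copies of a motif that contain it. The resulting motif-weighted graph is the input to higher-order clustering methods [7].

Many networks are seen only as a stream of edges that is too long to store. Ahmed and Duffield [1] posed the problem of estimating the motif-weighted graph in one pass. Their method, adaptive priority sampling (APS), raises the sampling weight of an edge as it joins more motifs. Each unbiased count is then shrunk toward that weight to lower the mean squared error (MSE). Their theory allows an arbitrary edge order, and their experiments use a random order.

This leaves open how much more could be gained from better weights, better shrinkage, or a summary that is not a sample. For triangles, a local count is the size of a set intersection, whose sketching cost is well understood [3, 22]. For larger motifs, the count also depends on edges that touch neither endpoint, and we know of no earlier matching bounds.

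**Contributions.** We prove lower bounds for all algorithms, biased or unbiased (Theorem 1), and give one-pass estimators that match them (Theorems 2–4). Table 1 lists the rates.

| Edge order | Connected motif | Further condition | Optimal MSE |
|---|---|---|---|
| arbitrary | not a star | none | $s^{-1}$ |
| random, or offline | girth 3 | none | $s^{-1}$ |
| random, or offline | girth 4 | none | $s^{-2}$ |
| random, or offline | girth $5\le g<\infty$ | $d=N$, $s\le N^{1/(2g-4)}$ | $s^{-(g-2)}$ |
| random, or offline | girth $5\le g<\infty$, and a cycle or on at most 9 vertices | $s\lesssim N/d$ | $s^{-2}$ |

*Table 1: Worst-case normalized MSE with $s$ bits per vertex, up to powers of $\log N$, for $\log^2N\lesssim s\lesssim d$. The model is that of Section 2.1.*

In arbitrary order, adaptive weights therefore cannot improve the worst-case rate of uniform sampling beyond logarithmic factors, provided the sample is shrunk jointly. In random order, adapting to a prefix of the stream squares the error for motifs of girth four, and no further passes can improve the exponent.

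## 2 Lower Bound Framework

### 2.1 Notation and Problem Definition

Fix a connected motif $M$ with $r\ge3$ vertices. Its girth $g$ is the length of its shortest cycle. The symbols $C$ and $\delta$ denote large and small positive constants that depend only on $M$.

The input is a simple graph $G=(V,K)$ on $V=[N]$, with maximum degree at most $d\le N$ and adjacency matrix $B$. For $e\in K$, let $n_e$ count the subgraphs, not necessarily induced, that contain $e$ and are isomorphic to $M$. Since $n_e\le Cd^{r-2}$, we normalize the error as

$$\mathrm{MSE}=\frac1{Nd}\sum_{e\in K}\mathbb E\Big(\frac{\hat n_e-n_e}{d^{r-2}}\Big)^2 .$$

An algorithm with *$s$ bits per vertex* keeps a state of at most $Ns$ bits between arrivals. After the stream, it must compute $\hat n_e$ from its state for any queried $e\in K$. It knows $N$, $d$ and $M$, has a free random seed, and may start from a state that depends on $|K|$. Running time, and scratch space within an update or query, are not charged.

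We write $\mathcal E_{\rm arb}(s)$ and $\mathcal E_{\rm rand}(s)$ for the smallest worst-case MSE with one pass in arbitrary order and in uniformly random order. We write $\mathcal E_{\rm off}(s)$ when the state may be any function of $G$ and the seed, which covers any number of passes. Thus $\mathcal E_{\rm off}\le\mathcal E_{\rm rand}\le\mathcal E_{\rm arb}$.

### 2.2 Construction and Key Intuition

We hide $L\approx Cs$ random signs in the neighborhood of each vertex of a large class. The summary is too small to retain them. We then arrange for the local counts to reveal an orthogonal transform of the signs, scaled by a factor $\epsilon$. This forces an MSE of order $\epsilon^2$.

The signs reach the counted edge by travelling around a cycle of the motif. Each step through a Hadamard matrix scales them by $L^{-1/2}$, and a shortest cycle needs $g-2$ steps. A sparse graph has room to send each sign through its own community, for a total scaling of $1/L$. In arbitrary order no cycle is needed, because later edges can select which Hadamard coefficient is counted.

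### 2.3 Lower Bounds for General Motifs

All proofs are in Appendix A.

**Theorem 1 (Memory–Error Lower Bounds).** *Let $1\le s\le\delta d$.*

*(I) If $M$ is not a star, then $\mathcal E_{\rm arb}(s)\ge\delta s^{-1}$.*

*(II) If $M$ has a cycle, then $\mathcal E_{\rm off}(s)\ge\delta s^{-(g-2)}$.*

*(III) If some 2-connected block of $M$ has a vertex with exactly two neighbors in that block, and $s\le\delta N/d$, then $\mathcal E_{\rm off}(s)\ge\delta s^{-2}$.*

Part (I) holds even if every edge receives a free write-only counter on arrival. Keeping the estimates of discarded edges outside memory therefore does not avoid it.

### 2.4 Special Case of Adaptive Priority Sampling

APS itself can be far from these bounds.

**Proposition 1.** *Let $M$ be a triangle. Stream an even number of disjoint $(d+1)$-cliques, one after another. Run APS [1, Algorithm 1] with initial weight 1 and a reservoir of $|K|/2$ edges. Every estimator that takes, for each edge, a convex combination of its estimated count and its sampling weight has MSE at least $1/4-O(1/d)$.*

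## 3 Joint Shrinkage Estimators

### 3.1 Shrinking a Uniform Sample

Let $k$ be an integer with $\log N\le k\le d$, and put $f=1/\lfloor d/k\rfloor\in[k/d,2k/d]$. Keep each edge independently with probability $f$. Let $Y$ be the adjacency matrix of the sample, divided by $f$.

The matrix $Y$ is unbiased, but its nonzero entries equal $1/f$. We shrink them jointly into the convex set $\mathcal P$ of symmetric matrices with entries in $[0,1]$ and row sums at most $d$. With $\|\cdot\|$ the spectral norm, take

$$\tilde B\in\arg\min_{W\in\mathcal P}\|W-Y\|,\tag{1}$$

and round its entries down to multiples of $1/N$. Put $\Delta=B-\tilde B$ and $\rho=\|\Delta\|/d$.

**Lemma 1.** *For any sampling rate $f$, $\mathbb E\|\Delta\|^2\le C(d/f+f^{-2}\log N)$. For the rate above, $\mathbb E\rho^2\le C/k$.*

Choose an oriented edge $(a,b)$ of $M$, whose endpoints we call *roots*. Let $F=E(M)\setminus\{ab\}$, and define

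$$t_{uv}(W)=d^{-(r-2)}\sum_{\phi}\ \prod_{ij\in F}W_{\phi(i)\phi(j)},\tag{2}$$

where $\phi:V(M)\to V$ satisfies $\phi(a)=u$ and $\phi(b)=v$. For $W=B$ and $uv\in K$, at most $r^2d^{r-3}$ contributing maps are non-injective. Hence

$$\frac{n_{uv}}{d^{r-2}}=\frac1{|\mathrm{Aut}\,M|}\sum_{(a,b)}t_{uv}(B)+O(1/d).\tag{3}$$

Each of our estimators substitutes an estimate of $t_{uv}(B)$ into (3), for every choice of roots, and clips the result to $[0,C]$.

**Theorem 2 (Arbitrary Order).** *For $\log N\le k\le d$, the estimate $t_{uv}(\tilde B)$ uses $Ck\log N$ bits per vertex and has MSE at most $C/k$.*

The same sample serves all motifs. For comparison, the inverse-probability triangle estimate $(Y^2)_{uv}$ has variance $(d-1)(f^{-2}-1)$ on disjoint $(d+1)$-cliques. For $f\le1/2$ its MSE is of order $1/(fk)$, so joint shrinkage gains a factor of order $1/f$.

### 3.2 Triangle-Free Motifs in Random Order

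In random order, $\tilde B$ is available after a short prefix, and the rest of the stream can be used to correct it.

For each non-root vertex $c$ of $M$, independently choose a set of *landmarks* by keeping each $x\in V$ with probability $f$. Put $\zeta_c(x)=1/f$ on this set and $0$ elsewhere, and let $\chi_c=\zeta_c-1$. Define $t^\zeta_{uv}$ by inserting the factor $\prod_c\zeta_c(\phi(c))$ into (2). Every edge of $F$ has a non-root endpoint, so the edges at landmarks determine $t^\zeta_{uv}(B)$.

The difference estimator $t(\tilde B)+t^\zeta(B)-t^\zeta(\tilde B)$ removes most of the sampling error. The leading remainder comes from the set $\partial$ of non-root vertices adjacent to a root. If $M$ is triangle-free, each $c\in\partial$ is adjacent to exactly one root. For $c$ adjacent to $a$, its contribution is

$$\Lambda_c(u,v)=d^{-(r-2)}\sum_\phi\chi_c(\phi(c))\,\Delta_{u\phi(c)}\prod_{ij\in F\setminus\{ac\}}\tilde B_{\phi(i)\phi(j)}.\tag{4}$$

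For $c$ adjacent to $b$, exchange the roots throughout. Given $\tilde B$ and the landmarks, (4) is affine in one row of $B$, so one counter can maintain it. We can afford counters only on sampled edges. The next lemma lets us predict the others.

**Lemma 2.** *Let $M$ be triangle-free, let $c\in\partial$ be adjacent to $a$, and fix $u$. Then $\Lambda_c(u,v)=\langle\theta,\Phi_v\rangle$ for all $v$. The inner product and the vectors $\Phi_v$ are determined by $\tilde B$ and $u$, and $\|\Phi_v\|\le1$. The vector $\theta$ also depends on $B$ and $\zeta_c$, and $\mathbb E\|\theta\|^2\le2/k$.*

> **Algorithm 1: Shrinkage with Residual Counters**
>
> 1. Draw $p$ uniformly from $[0,f]$. From a prefix of the stream, store independent edge samples $K_1$ and $K_2$ with rates $f$ and $p$.
> 2. Define $\tilde B$ from $K_1$ by (1).
> 3. Replay the stored prefix, then read the rest of the stream. Store all edges at landmarks. Maintain $\Lambda_c(u,v)$ for all $c\in\partial$ and both orientations of each $uv\in K_2$.
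> 4. For each $u$ and $c$, let $\hat\theta$ be the minimum-norm vector consistent with the counters at $u$. Put $\hat\Lambda_c(u,v)=\langle\hat\theta,\Phi_v\rangle$.
> 5. On query $uv$, return $\hat t_{uv}=t_{uv}(\tilde B)+t^\zeta_{uv}(B)-t^\zeta_{uv}(\tilde B)-\sum_{c\in\partial}\hat\Lambda_c(u,v)$.

**Theorem 3 (Random Order).** *Let $M$ be triangle-free and $\log N\le k\le d$. With one pass in random order, Algorithm 1 uses $Ck\log N$ bits per vertex and has MSE at most $C/k^2$.*

**Complexity Analysis.** The state holds $O(Nk)$ edges and counters. The matrix $\tilde B$ is a function of $K_1$ and is not stored. Recomputing it requires solving a semidefinite program, so Theorem 3 bounds memory in the model of Section 2.1 and does not give fast updates.

### 3.3 Motifs of Larger Girth

If $g\ge5$, distinct vertices of $\partial$ are at distance at least $g-3$ once the roots are deleted. A row of $B$ therefore enters the count through a product of $g-3$ bounded kernels, whose singular values decay quickly. When $d=N$, we learn the leading singular vectors from a prefix. We then record each row along those vectors and sample the remaining part.

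**Theorem 4 (Larger Girth).** *Let $d=N$, $5\le g<\infty$, and let $k$ be an integer with $1\le k\le N^{1/(2g-4)}$. Then $\mathcal E_{\rm rand}(Ck\log N)\le Ck^{-(g-2)}$.*

## 4 Optimal Rates & Discussion

**Corollary 1.** *The rates in Table 1 hold under the conditions stated there.*

The five-cycle shows all three behaviors. In the respective ranges, its error is $s^{-1}$ in arbitrary order, $s^{-2}$ in random order on sparse graphs, and $s^{-3}$ in random order on dense graphs.

These are worst-case bounds on additive error. They are consistent with the gains that [1] reports on particular networks.

Some random-order and offline cases remain open. For trees we prove only an upper bound. For girth at least five, we have not matched the bounds in all parameter ranges, nor on sparse graphs when the motif fails the condition of Theorem 1(III). The Petersen graph is such a motif.

## 5 Related Work

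Earlier work falls into three areas: (1) motif estimation in streams, (2) sketching and communication, and (3) shrinkage and variance reduction.

*Motif Estimation in Streams.* APS [1] builds on graph priority sampling [2]. Local triangle counts have also been estimated with min-wise hashing [6] and uniform reservoirs [12]. Sharp space bounds mostly concern one global count; see [14, 15, 18, 24]. Klusowski and Wu [16] give minimax rates for global counts in bounded-degree graphs under fixed sampling designs. Our landmarks are a form of the neighborhood sampling they study. Landmarks alone also give the rate $1/k$; Theorem 2 shows that independent edge sampling suffices, and supplies the matrix $\tilde B$ needed to go further.

*Sketching and Communication.* For the triangle, $1/s$ is the familiar rate for set intersections and inner products [3, 22], and we do not claim it as new. The closest work is by Gopalan, Meka, Raghavendra, Singhal and Wigderson [13]. Two players each hold a distribution and estimate the mean of a known bounded function of independent draws. The communication scales as $1/\varepsilon$ with interaction and as $1/\varepsilon^2$ one way, and the Hadamard matrix is a hard case. A local four-cycle count has this form, and Algorithm 1 shares their idea of cancelling first-order sampling errors. In our setting the function is the unknown graph itself, and one summary must serve all edges without interaction.

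*Shrinkage and Variance Reduction.* Spectral denoising of matrices and networks appears in [4, 10]. Difference estimators are classical in survey sampling [23]. Treating a leading subspace exactly and sampling the remainder is the idea behind Hutch++ [19]. Our proofs also adapt the counting lemma for dense graphs [17], inclusion–exclusion over colors [11], and a standard bound for noiseless linear prediction [9]. Encoding random bits in neighborhoods is a standard route to streaming lower bounds [8].

## Broader Impact

This work is theoretical. It shows that shuffling a stream can change the attainable error rate for triangle-free motifs, so benchmarks on shuffled streams may overstate accuracy on other orders. The summaries retain actual edges and give no privacy protection.

## A Theorem Proofs

### Proof of Theorem 1

**Parameters.** Each part will choose a root edge $ab$ and a second neighbor $c$ of $a$. Let $F=E(M)\setminus\{ab\}$.

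Let $D$ be the largest power of two with $rD\le d$, and let $L$ be the least power of two with $L\ge80r2^{|F|}s$. For small $\delta$, $L\le D$. Put $q=\lfloor N/(rD)\rfloor$. In part (III) we have $q\ge L$, and we round $q$ down to a multiple of $L$. In all cases $qD\ge N/(4r)$.

Take disjoint classes $V_i\subset V$, for $i\in V(M)$, each a copy of $[q]\times[L]\times[D/L]$. The first coordinate of a vertex $x$ is its *group*, and the second is its *type* $\tau(x)$. Give each $u\in V_a$ an independent uniform row vector $R_u\in\{\pm1\}^L$. There are $P=qDL$ signs, and $2^{|F|+1}$ states occupy at most $P/10$ bits.

Any estimate $\hat R$ computed from that many states and the seed satisfies

$$\mathbb E\sum_u\|\hat R_u-R_u\|^2\ge P/4.\tag{5}$$

To see this, let $\pi$ be the average probability that a coordinate of $\hat R$ has the wrong sign. Fano's inequality [20] and concavity of the binary entropy $h_2$ give $0.9P\le Ph_2(\pi)$, so $\pi\ge1/4$. Each wrong sign costs at least 1.

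**Signed counts.** Let $E_0$ join all pairs in $V_a\times V_b$ with the same group. For $ij\in F$, we choose $X^{ij}\in\{0,\pm1\}^{V_i\times V_j}$ with at most $D$ nonzero entries in each row and column. For $\sigma\in\{\pm1\}^F$, let $G_\sigma$ consist of $E_0$ and all pairs $xy$ with $X^{ij}_{xy}=\sigma_{ij}$. Its degrees are at most $d$. For $uv\in E_0$,

$$\Theta_{uv}:=\sum_\sigma\Big(\prod_{ij\in F}\sigma_{ij}\Big)n_{uv}(G_\sigma)=\sum_\phi\prod_{ij\in F}X^{ij}_{\phi(i)\phi(j)},\tag{6}$$

where $\phi(i)\in V_i$, $\phi(a)=u$ and $\phi(b)=v$.

Indeed, a copy of $M$ with no edge between $V_i$ and $V_j$, for some $ij\in F$, cancels when $\sigma_{ij}$ is flipped. Any other copy through $uv$ has exactly one edge for each $ij\in F$. It meets all $r$ classes, so it meets each once. It therefore corresponds to one $\phi$ and lies in exactly one $G_\sigma$, with the stated sign.

Unless specified otherwise, $X^{ij}_{xy}$ is 1 when $x,y$ have the same group and 0 otherwise. Within a group we always set $X^{ac}_{ux}=R_u(\tau(x))$. Let $H$ be the Sylvester–Hadamard matrix of order $L$, so that $H/\sqrt L$ is orthogonal.

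**Instance for (II).** Let $a,c_1,\dots,c_{g-2},b$ be a shortest cycle, with $c=c_1$. On the $g-2$ edges of the path from $c_1$ to $b$, use the entries $H_{\tau(x)\tau(y)}$ within groups. Then

$$\Theta_{uv}=D^{r-2}\epsilon\,(R_uO)_{\tau(v)},\tag{7}$$

where $\epsilon=L^{-(g-2)/2}$ and $O=(H/\sqrt L)^{g-2}$ is orthogonal. Save the summaries of all $G_\sigma$.

**Instance for (III).** Let $b,c$ be the two neighbors of $a$ in the block. They lie in one component $Q$ of $M-a$. This component has no other neighbor of $a$, since such a neighbor would belong to the same block.

Write each group as a pair $(h,i)$ with $i\in[L]$. A vertex of $V_b\cup V_c$ with group $(h,i)$ and type $j$ receives the *key* $(h,j)$. In the other classes of $Q$, the key is the group. Each key occurs $D$ times in each class. On edges inside $Q$, let $X$ be the indicator of equal keys.

A nonzero term of (6) maps all of $Q$ to vertices with the key of $v$. Also, $\phi(c)$ lies in the group of $u$. So $\phi(c)$ has type $\tau(v)$ and $D/L$ choices, while every other non-root vertex has $D$ choices. Thus (7) holds with $\epsilon=1/L$ and $O$ the identity. Again save the summaries of all $G_\sigma$.

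**Instance for (I).** If $M$ has a triangle, use (II). Otherwise, since $M$ is not a star, it contains a path $b,a,c,c'$ on four vertices. For $j\in[L]$, define instance $j$ by $X^{cc'}_{xy}=H_{\tau(x)j}$ within groups. For every $uv\in E_0$ it has

$$\Theta_{uv}=D^{r-2}\epsilon\,(R_uO)_j,\qquad\epsilon=L^{-1/2},\quad O=H/\sqrt L.$$

Stream the edges between $V_a$ and $V_c$ first, and save the state at that point. These edges do not depend on $j$. The stream length is the same for all $j\ne1$, since those columns of $H$ are balanced. So two states per $\sigma$ suffice. The later edges do not depend on $R$, so every run can be completed from the saved states.

**Decoding.** Suppose the worst-case MSE is $\mathcal E$. Substitute the estimates into (6). By Cauchy–Schwarz, each instance satisfies

$$\mathbb E\sum_{uv\in E_0}(\hat\Theta_{uv}-\Theta_{uv})^2\le4^{|F|}Nd^{2r-3}\mathcal E.$$

Estimate $(R_uO)_j$ by averaging $\hat\Theta_{uv}/(D^{r-2}\epsilon)$. In (II) and (III), average over the $D/L$ vertices $v$ of type $j$ with $uv\in E_0$. In (I), average over all $D$ vertices $v$ with $uv\in E_0$, in instance $j$. Then invert $O$. In each case Jensen's inequality gives

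$$\mathbb E\sum_u\|\hat R_u-R_u\|^2\le\frac LD\cdot\frac{4^{|F|}Nd^{2r-3}\mathcal E}{D^{2r-4}\epsilon^2}\le\frac{CNL\,\mathcal E}{\epsilon^2}.$$

By (5) and $P\ge NL/(4r)$, we get $\mathcal E\ge\epsilon^2/C$. Since $L\le Cs$, all three parts follow.

For the remark on write-only counters, stream $E_0$ last. In the triangle case, save the states just before $E_0$. The counters on $E_0$ are then functions of the saved states and the seed. ∎

### Proof of Proposition 1

APS gives an arriving edge $e$ weight one plus the number of sampled triangles it closes. Its rank is its weight divided by an independent uniform $\xi_e\in(0,1]$. The weight rises by one with each later sampled triangle. On overflow, the edge of least rank is discarded.

The first half of the cliques fills the reservoir, and each of their edges reaches weight $d$. Ranks never decrease. So all reservoir ranks remain at least $d$, and a new edge is admitted only if its rank is at least $d$.

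In a later clique, let $\Gamma=\{e:\xi_e\le3/d\}$. The probability that some two vertices have three common neighbors in $\Gamma$ is at most $(d+1)^5(3/d)^6=O(1/d)$. Outside this event, induction shows that every arrival weight is at most 3 and every admitted edge lies in $\Gamma$.

With probability $1-O(1/d)$, a given edge also lies outside $\Gamma$ and closes no triangle with it. That edge is discarded on arrival with count 0 and weight 1, while its true count is $d-1$. There are $Nd/4$ later edges. ∎

### Proof of Lemma 1

We use [5, Corollary 3.12 and Remark 3.13]. Let $X$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. Suppose the entries are bounded by $\sigma_*$ and the variances in each row sum to at most $\sigma^2$. Then, for an absolute constant $C$,

$$\mathbb P(\|X\|\ge C\sigma+t)\le N e^{-t^2/(C\sigma_*^2)}.$$

Apply this to $Y-B$ with $\sigma^2=d/f$ and $\sigma_*=1/f$, and integrate. Since $B\in\mathcal P$ and rounding changes the norm by at most 1, we have $\|\Delta\|\le2\|Y-B\|+1$. ∎

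### A Counting Lemma

Call a symmetric matrix *admissible* if its entries have absolute value at most 1 and its absolute row sums are at most $2d$. The matrices $B$, $\tilde B$ and $\Delta$ are admissible.

Place an admissible matrix on each edge of a fixed simple graph $\Gamma$. The *weight* of a map $\phi:V(\Gamma)\to V$ is the product of the corresponding entries. Fix the images of a set $I$ that meets every component of $\Gamma$. Summing along a spanning forest rooted at $I$ gives

$$\sum_\phi|\mathrm{weight}(\phi)|\le(2d)^{|V(\Gamma)\setminus I|}.\tag{8}$$

If all the matrices lie in $\mathcal P$, then $2d$ can be replaced by $d$.

**Lemma 3.** *Let $\Gamma$ be connected and $I\ne\emptyset$. Suppose an edge with an endpoint outside $I$ carries $\Delta$. Let $w(\phi_I)$ be the total weight of the extensions of $\phi_I$, divided by $d^{|V(\Gamma)\setminus I|}$. Then*

$$\sum_{\phi_I}w(\phi_I)^2\le C_\Gamma\,\rho^2Nd^{|I|-1}.$$

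*Proof.* Call the special edge $ij$, with $i$ at least as close to $I$ as $j$. Then $j\notin I$. Sort the components of $\Gamma-\{i,j\}$ into those adjacent only to $i$, only to $j$, and to both. Call their unions $U$, $U'$ and $U_0$. Put $I'=I\cap U'$. A shortest path from $I$ to $i$ avoids $j$, so $I\setminus I'\ne\emptyset$.

Apart from the edge $ij$, the weight factors as $\gamma\omega\omega'$. Here $\gamma$ uses the edges inside $U_0$, $\omega$ those meeting $U\cup\{i\}$, and $\omega'$ those meeting $U'\cup\{j\}$.

Let $z$ be any function of $\phi_I$. For an assignment $\psi$ of $U_0\cup I'$, put

$$\alpha_\psi(x)=\sum_{\phi_U}z\,\omega\quad(\phi(i)=x),\qquad\beta_\psi(y)=\sum_{\phi_{U'\setminus I'}}\omega'\quad(\phi(j)=y).$$

With $h=|V(\Gamma)|$, we have $d^{h-|I|}\sum zw=\sum_\psi\gamma\,\alpha_\psi^{\top}\Delta\beta_\psi$.

Cauchy–Schwarz and (8) give

$$\alpha_\psi(x)^2\le Cd^{|U|}\sum_{\phi_U}z^2|\omega|,\qquad\beta_\psi(y)^2\le Cd^{|U'|-|I'|}\sum_{\phi_{U'\setminus I'}}|\omega'|.$$

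The graphs on $U\cup U_0\cup\{i\}$ and on $U'\cup U_0\cup\{j\}$ are connected. Apply (8) to the first with $I\setminus I'$ fixed, and to the second with $j$ fixed:

$$\sum_\psi|\gamma|\|\alpha_\psi\|^2\le Cd^{2|U|+|U_0|+1-|I|+|I'|}\|z\|^2,\qquad\sum_\psi|\gamma|\|\beta_\psi\|^2\le CNd^{2|U'|+|U_0|-|I'|}.$$

By Cauchy–Schwarz again,

$$d^{2h-2|I|}\Big(\sum zw\Big)^2\le C\rho^2d^2\cdot Nd^{2h-3-|I|}\|z\|^2.$$

Take $z=w$. ∎

### Proof of Theorem 2

Place $B$ on the root edge, and replace $B$ by $\tilde B$ on the edges of $F$ one at a time. Lemma 3, with $I=\{a,b\}$, applies to each difference. Hence

$$\sum_{u,v}B_{uv}\big(t_{uv}(B)-t_{uv}(\tilde B)\big)^2\le C\rho^2Nd.$$

Lemma 1 and (3) give MSE at most $C/k$.

The sample size is binomial with mean at most $Nk$. Abort and return zero if it exceeds $CNk$. By a Chernoff bound and clipping, this adds at most $Ce^{-k}$ to the MSE. ∎

### Proof of Lemma 2

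Consider the components of $M-\{a,b,c\}$. Let $U_b$ be the union of those adjacent only to $b$, let $U_c$ be the union of those adjacent only to $c$, and let $U_0$ be the rest. Each component in $U_0$ is adjacent to $a$, or to both $b$ and $c$.

Fix $\phi(a)=u$ and use the matrix $\tilde B$ on all edges. For $\psi\in V^{U_0}$, define:

- $\gamma(\psi)$ as $d^{-|U_0|}$ times the product over the edges inside $U_0\cup\{a\}$;
- $\Phi_v(\psi)$ as $d^{-|U_b|}$ times the sum, over assignments of $U_b$, of the product over the edges other than $ab$ that meet $U_b\cup\{b\}$, with $\phi(b)=v$;
- $\kappa_x(\psi)$ in the same way, with $c$ and $x$ in place of $b$ and $v$.

Use the inner product of $L^2(\gamma)$. Since $bc$ is not an edge, these three edge sets partition $F\setminus\{ac\}$. Hence $\Lambda_c(u,v)=\langle\theta,\Phi_v\rangle$, where

$$\theta=\frac1d\sum_x\chi_c(x)\Delta_{ux}\kappa_x.$$

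By (8), $0\le\Phi_v\le1$. Each component of $U_0$ is adjacent to $a$ or $b$, so (8) also gives $\|\Phi_v\|^2\le\sum_\psi\gamma\Phi_v\le1$. Likewise $\|\kappa_x\|\le1$.

The $\chi_c(x)$ are independent and centered, with variance at most $1/f$. Therefore, given $\tilde B$,

$$\mathbb E\|\theta\|^2\le\frac1{fd^2}\sum_x\Delta_{ux}^2\le\frac2{fd}\le\frac2k.\qquad∎$$

### Proof of Theorem 3

**Implementation.** Given $p$, draw $|K|$ independent labels, each specifying membership in $K_1$ and in $K_2$. Sort them so that the labels belonging to neither sample come last, and assign them in stream order. The order is uniform, so the edges receive independent labels, and $K_1\cup K_2$ is a prefix. The final counters do not otherwise depend on the order.

After multiplication by $d^{r-2}N^{|F|}$, each counter is an integer of size $N^{O(1)}$. Abort if there are more than $CNk$ sampled edges or more than $CNf$ landmarks. Since $Nf\ge k$, Chernoff bounds show that this adds at most $Ce^{-k}$ to the MSE. The state then has $O(Nk\log N)$ bits. We analyze the algorithm without aborting.

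**Error decomposition.** Write $\|h\|_K^2=(Nd)^{-1}\sum_{u,v}B_{uv}\,\mathbb E\,h(u,v)^2$. For a set $J$ of non-root vertices, put

$$Z_J(u,v)=d^{-(r-2)}\sum_\phi\prod_{c\in J}\chi_c(\phi(c))\Big(\prod_FB-\prod_F\tilde B\Big),$$

with the products over $F$ evaluated at $\phi$. Expanding $\zeta_c=1+\chi_c$ gives

$$\hat t-t(B)=\sum_{|J|\ge2}Z_J+\sum_{c\notin\partial}Z_{\{c\}}+\sum_{c\in\partial}(Z_{\{c\}}-\Lambda_c)+\sum_{c\in\partial}(\Lambda_c-\hat\Lambda_c).\tag{9}$$

We show that each term has squared norm at most $C/k^2$. For any $w$ determined by $B$ and $\tilde B$, orthogonality gives

$$\mathbb E_\zeta\Big(d^{-|J|}\sum_{\phi_J}w(u,v,\phi_J)\prod_{c\in J}\chi_c(\phi(c))\Big)^2\le(kd)^{-|J|}\sum_{\phi_J}w(u,v,\phi_J)^2.\tag{10}$$

**First sum.** The term $B_{uv}Z_J$ has the form in (10). By (8), its kernel satisfies $|w|\le C$ and $\sum_{u,v,\phi_J}|w|\le CNd^{|J|+1}$. Hence $\|Z_J\|_K^2\le Ck^{-|J|}$.

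**Second and third sums.** Put $I=\{a,b,c\}$. If $c\notin\partial$, no edge of $F$ lies inside $I$. Telescoping and Lemma 3 give $\sum w^2\le C\rho^2Nd^2$. By (10) and Lemma 1, $\|Z_{\{c\}}\|_K^2\le C\,\mathbb E\rho^2/k\le C/k^2$.

If $c$ is adjacent to $a$, subtracting $\Lambda_c$ replaces the bracket in $Z_{\{c\}}$ by

$$B_{u\phi(c)}\Big(\prod_{F\setminus\{ac\}}B-\prod_{F\setminus\{ac\}}\tilde B\Big).$$

No edge of $F\setminus\{ac\}$ lies inside $I$, because $M$ is triangle-free. The same bound follows. The case of $b$ is symmetric.

**Fourth sum.** Let $c$ be adjacent to $a$. Fix $u$, $\tilde B$ and $\zeta$, which fixes $\theta$. Given $p$, the set $S=\{v:uv\in K_2\}$ contains each neighbor of $u$ independently with probability $p$. We have $\hat\theta=\Pi_S\theta$, where $\Pi_S$ projects onto the span of $\{\Phi_v:v\in S\}$.

Put $h(S)=\|\Pi_S\theta\|^2$, which increases with $S$. Adding $v$ to $S$ adds the direction $\Phi_v-\Pi_S\Phi_v$, whose norm is at most 1. Thus

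$$h(S\cup\{v\})-h(S)\ge\langle\theta-\Pi_S\theta,\Phi_v\rangle^2.$$

Differentiating the polynomial $\mathbb E_p\,h(S)$ gives

$$\frac{\mathrm d}{\mathrm dp}\mathbb E_p\,h(S)=\sum_{v\sim u}\mathbb E_p\big[h(S\cup\{v\})-h(S\setminus\{v\})\big]\ge\sum_{v\sim u}\mathbb E_p\langle\theta-\hat\theta,\Phi_v\rangle^2.$$

The average of the left side over $p\in[0,f]$ is at most $\|\theta\|^2/f$. By Lemma 2, the expected squared error summed over the edges at $u$ is at most $2/(kf)\le2d/k^2$. Hence $\|\Lambda_c-\hat\Lambda_c\|_K^2\le2/k^2$.

There are at most $C$ terms in (9). The remainder in (3) contributes $O(d^{-2})=O(k^{-2})$. ∎

### Proof of Theorem 4

**Reduction to a known kernel.** Choose a uniform set $S\subset V$ of size $\lceil\sqrt N\rceil$. As in the previous proof, realize a rate-$1/2$ edge sample $K_1$ as a prefix. Store only its edges inside $S$, using $O(N)$ bits. Apply (1) to the graph on $S$, with $|S|$ in place of $N$ and $d$. Lemma 1 gives $\mathbb E\|B_S-\tilde B\|^2\le C|S|$.

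Return zero for queries that meet $S$, at a cost of $O(N^{-1/2})$. For $u\notin S$ and $x\in S$, put $\beta_u(x)=2\cdot\mathbf 1[ux\in K\setminus K_1]$. Let $M^\circ=M-\{a,b\}$. For functions $y_c$ on $S$, define the multilinear form

$$\Psi(y)=\mathbb E_{\phi:V(M^\circ)\to S}\ \prod_{c\in\partial}y_c(\phi(c))\prod_{ij\in E(M^\circ)}\tilde B_{\phi(i)\phi(j)},$$

where $\phi$ is uniform. For a query $uv$, take $y_c=\beta_u$ if $c$ is adjacent to $a$, and $y_c=\beta_v$ otherwise.

We pass from $t_{uv}(B)$ to $\Psi(y)$ in three steps. Each has mean squared error $O(1/|S|)$.

1. *Restrict the non-root vertices to $S$.* Any $2(r-2)$ independent draws from the random set $S$ are within total variation $O(1/|S|)$ of independent draws from $V$. So the restricted average has first moment $t_{uv}(B)+O(1/|S|)$ and second moment $t_{uv}(B)^2+O(1/|S|)$.
2. *Replace the rows of $u$ and $v$ by $\beta_u$ and $\beta_v$.* Their entries are independent, bounded and unbiased. In the expanded squared difference, pairs of maps with all images distinct contribute zero. The other pairs have probability $O(1/|S|)$.
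3. *Replace $B$ by $\tilde B$ on $M^\circ$, one edge at a time.* With the other vertices fixed, each change is a bilinear form in two bounded vectors. Its size is at most $C\|B_S-\tilde B\|/|S|$.

**Singular values.** All $L^2$ spaces below use uniform probability measures. Put $\ell=g-3\ge2$. Distinct vertices of $\partial$ have distance at least $\ell$ in $M^\circ$, since a path between them closes to a cycle with at most three more edges.

Fix $c\in\partial$, and let $A_j$ be the set of vertices at distance $j$ from $c$ in $M^\circ$. If $A_j$ is empty, $S^{A_j}$ is a single point. Define $T_j:L^2(S^{A_j})\to L^2(S^{A_{j-1}})$ by the kernel that multiplies $\tilde B$ over the edges inside $A_{j-1}$ and the edges between $A_{j-1}$ and $A_j$. This kernel lies in $[0,1]$, so $T_j$ has Hilbert–Schmidt norm at most 1.

Let $T=T_1\cdots T_\ell$. Horn's inequality for singular values [21, Theorem 3.3.4] and the AM–GM inequality give

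$$\sigma_i(T)^i\le\prod_{t\le i}\sigma_t(T)\le\prod_{j=1}^{\ell}\prod_{t\le i}\sigma_t(T_j)\le i^{-i\ell/2}.$$

Let $\Pi_c$ project onto the top $k$ left singular vectors of $T$, and put $\Pi_c^\perp=\mathrm{Id}-\Pi_c$. Then

$$\|\Pi_c^\perp T\|^2\le k^{-\ell},\qquad\|\Pi_c^\perp T\|_{\rm HS}^2\le\sum_{i>k}i^{-\ell}\le k^{1-\ell}.\tag{11}$$

**The summary.** The projections are determined when the prefix ends, and $\beta_u$ involves only later edges. For each $u\notin S$ and $c\in\partial$, maintain the $k$ coordinates of $\Pi_c\beta_u$. Also record $\beta_u$ at $k$ independent uniform points $x_{c,1},\dots,x_{c,k}$ of $S$, drawn independently for each $c$.

On a query, form $\hat y_c=(|S|/k)\sum_iy_c(x_{c,i})\mathbf 1_{x_{c,i}}$. Evaluate $\Psi$ at the functions

$$\Pi_cy_c+\Pi_c^\perp\hat y_c=y_c+\varepsilon_c,\qquad\varepsilon_c=\Pi_c^\perp(\hat y_c-y_c).$$

All values are polynomially bounded in $N$. So $C\log N$ bits per coordinate keep the rounding error of the output below $1/N$.

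**Its error.** Condition on $S$ and $K_1$. The $\varepsilon_c$ are independent and centered. Since $|y_c|\le2$, their covariance operators are at most $(4/k)\Pi_c^\perp$. By multilinearity,

$$\Psi(y+\varepsilon)-\Psi(y)=\sum_{\emptyset\ne J\subseteq\partial}\Big\langle\bigotimes_{c\in J}\varepsilon_c,\ h_J\Big\rangle,$$

where $h_J$ averages the remaining factors over the vertices outside $J$. For any $c\in J$, the second moment of the $J$-term is at most $(4/k)^{|J|}\|\Pi_c^\perp h_J\|^2$. Here the projection acts on the coordinate $c$.

Every factor of $h_J$ that is not part of $T$ involves only vertices at distance at least $\ell$ from $c$. The vertices of $J\setminus\{c\}$ are among these. Thus

$$h_J(x,\eta)=\mathbb E\big[\,T(x,\phi_{A_\ell})\,Q\ \big|\ \phi_{J\setminus\{c\}}=\eta\,\big],$$

where $Q$ depends only on those vertices and $|Q|\le2^r$.

If $|J|=1$, then $h_J$ is $T$ applied to a bounded function, and (11) gives $\|\Pi_c^\perp h_J\|^2\le Ck^{-\ell}$. If $|J|\ge2$, Jensen's inequality and (11) give $\|\Pi_c^\perp h_J\|^2\le C\|\Pi_c^\perp T\|^2_{\rm HS}\le Ck^{1-\ell}$. In both cases the $J$-term has second moment at most $Ck^{-\ell-1}=Ck^{-(g-2)}$.

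All other errors are $O(N^{-1/2})$, and $N^{-1/2}\le k^{-(g-2)}$ by assumption. ∎

### Proof of Corollary 1

Take $k=\lfloor s/(C\log N)\rfloor$. Rows 1 and 2 combine Theorem 2 with Theorem 1(I) and 1(II), respectively. Rows 3 and 4 combine Theorem 1(II) with Theorems 3 and 4.

Row 5 combines Theorem 3 with Theorem 1(III). Cycles satisfy the hypothesis of that part. So does every motif of finite girth at least five on at most nine vertices, because a block of minimum degree at least three and girth at least five has at least $1+3+6=10$ vertices. ∎

## B Example: Estimators for Local Four-Cycle Counts

For the four-cycle, $t_{uv}(W)=(W^3)_{uv}/d^2$. If $c$ is the non-root neighbor of $a$, then

$$\Lambda_c(u,v)=d^{-2}\sum_x\chi_c(x)\,(B_{ux}-\tilde B_{ux})\,(\tilde B^2)_{xv}.$$

Each counter starts at the value of this expression for $B=0$. When an edge $ux$ is processed, Algorithm 1 adds $\chi_c(x)(\tilde B^2)_{xv}/d^2$ to the counter of each edge $uv\in K_2$. The vectors $\Phi_v$ are the columns of $\tilde B$. Step 4 therefore interpolates the counters at $u$ with the kernel $\tilde B^2/d$, the normalized matrix of estimated common-neighbor counts.
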